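\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf C-OPH: A Short Proof of the Variance Reduction by Counting Repeated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One Permutation Hashing (OPH) estimates the Jaccard similarity of binary vectors from $K$ bins, and its accuracy depends on how the empty bins are filled. \citet{COPH} introduced Circulant OPH (C-OPH), gave a formula for its variance, and showed that it improves on re-randomized densification (ReDen). Their proof rests on the combinatorial analysis of circulant MinHash.\\

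\noindent We give a short, self-contained proof. Each hash samples one element from the union of the two vectors, and the variance is an increasing affine function of the expected number of pairs of hashes that sample the same element. Two hashes reading a bin with occupied positions $S$ do so with probability $1/|S|$ under ReDen. Under C-OPH this probability is multiplied by one minus the Jaccard similarity of $S$ and a shift of $S$. These two facts give both the strict inequality and the exact variance. The published variance formula needs a correction when a shift is not coprime to the bin length. We prove the corrected formula in all cases and recover the published one in the coprime case.
\end{abstract}

\section{Introduction}

Minwise hashing (MinHash)~\citep{Broder97} compresses large binary vectors into short signatures from which their similarity can be estimated. We identify a vector in $\{0,1\}^D$ with its set of non-zero coordinates. The Jaccard similarity of two non-zero vectors $\bm v,\bm w$ is
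\[
J=J(\bm v,\bm w)=\frac af,\qquad a=|\bm v\cap\bm w|,\quad f=|\bm v\cup\bm w|.
\]
All the methods below compute hash values $h_1,\dots,h_K$ and estimate $J$ by
\begin{equation}\label{eqn:estimator}
\hat J=\frac1K\sum_{k=1}^K C_k,\qquad C_k=\mathbbm 1\{h_k(\bm v)=h_k(\bm w)\}.
\end{equation}
Classical MinHash spends one independent permutation on each hash and has variance $J(1-J)/K$.

\subsection{Circulant Minwise Hashing (C-MinHash)}

C-MinHash~\citep{CMH} shuffles the coordinates once and then hashes with cyclic shifts of a single permutation. Its variance is below that of MinHash. The original analysis gives each coordinate one of three labels (in both vectors, in one, in neither) and expresses $\mathbb E[C_iC_j]$ through the counts of the nine types of label pairs. It then finds the joint law of these counts, and argues that the resulting multiple sum increases to $J^2$ as $D$ grows.

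The simplest treatment we know is that of \citet{Kang26}. They reprove the nine-type formula by a sampling argument, and then condition on the positions of the union to obtain an exact, negative expression for each covariance. They also report that an equality in the original proof fails in general, and their expansions show that the covariance can depend on the shift.\footnote{This account follows their main text; we have not examined the appendices that contain the derivations. We claim no priority for the C-MinHash covariance or for its dependence on the shift.}

\subsection{One Permutation Hashing (OPH)}

OPH~\citep{OPH} splits the shuffled coordinates into $K$ bins and takes one hash from each. A hash whose bin is empty must borrow from another bin, a step called densification~\citep{SL14,Shri17}. ReDen~\citep{ReDen} hashes the borrowed bin again with a fresh permutation. C-OPH~\citep{COPH} uses shifts of one permutation instead.

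The main result of \citet{COPH}, their Theorem~3.2, is a formula for the variance of C-OPH together with the inequality $Var[\hat J_{COPH}]<Var[\hat J_{ReD}]$. Its proof sorts pairs of bins by emptiness, conditions on the sizes of both the intersection and the union inside a bin, and applies the C-MinHash results to that bin. Substituting the covariance identity of \citet{Kang26} in the last step gives the shortest earlier route to the inequality that we know of.

\subsection{Summary of Contributions}

We remove the intersection $\bm v\cap\bm w$ from the problem at the first step, for all bins at once (Lemma~\ref{lemma:repeat}). What remains is a question about one unlabeled set, which is answered by looking at one minimum (Lemma~\ref{lemma:shift}). The inequality then needs no pair types, no within-bin intersection sizes, and no distribution of the bin loads or of the number of empty bins. The exact variance takes one more paragraph. No earlier result on OPH or C-MinHash is used.

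Both lemmas have precedents. \citet{SL14} and \citet{Shri17} compute variances from the probability that two hashes copy the same bin. The symmetry behind Lemma~\ref{lemma:repeat} is used by \citet{DKT17} for a different sketch, and it underlies the conditioning of \citet{Kang26}. Lemma~\ref{lemma:shift} applies the argument of \citet{Broder97} to a set and its shift, and is a label-free counterpart of Lemma~2.1 of \citet{CMH}. Our contribution is to compare the two schemes through repeated samples instead of hash collisions.

The published statement cannot be proved verbatim, because its variance formula is not correct in general. Remark~\ref{remark:changes} lists the necessary changes, and Section~\ref{sec:published} gives a counterexample.

\section{Background: Densified One Permutation Hashing}

Write $[n]=\{1,\dots,n\}$ and let $d=D/K$ be an integer. A uniformly random bijection $\sigma:[D]\to[K]\times\mathbb Z_d$ sends each coordinate to a \emph{cell} $(b,x)$, meaning position $x$ of bin $b$. Hash $k$ has two further ingredients.
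\begin{enumerate}
\item \textbf{Probe order.} This is a list of all bins, with bin $k$ first and the others in uniformly random order, independently for each $k$. It is the standard way to choose a uniform non-empty bin consistently across vectors~\citep{Shri17,DPOPH}.
\item \textbf{Within-bin permutation} $\pi_k:\mathbb Z_d\to[d]$. In ReDen, $\pi_1,\dots,\pi_K$ are independent uniform bijections. In C-OPH, $\pi_k(x)=\pi(x-k)$ for a single uniform bijection $\pi$.
\end{enumerate}
The split $\sigma$, the family of probe orders and the family $(\pi_k)$ are independent, and all data vectors share them. Algorithm~\ref{alg:OPH} describes both schemes, with the first scan and the densification written as one loop. The corresponding estimators~\eqref{eqn:estimator} are $\hat J_{ReD}$ and $\hat J_{COPH}$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Non-zero $\bm v\in\{0,1\}^D$; the split $\sigma$; the probe orders; $\pi_1,\dots,\pi_K$}
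\KwOut{$h_1(\bm v),\dots,h_K(\bm v)$}
\For{$k=1$ \KwTo $K$}{
$b\leftarrow$ the first bin in the $k$-th probe order that meets $\sigma(\bm v)$\;
$h_k(\bm v)\leftarrow (b-1)d+\min\{\pi_k(x):(b,x)\in\sigma(\bm v)\}$\;
}
\caption{Densified OPH (ReDen or C-OPH, according to the choice of $\pi_k$)}
\label{alg:OPH}
\end{algorithm}

\section{C-OPH: Variance from Repeated Samples}

\subsection{Approach: Each Hash Samples the Union}

Hash $k$ ranks all cells, first by the place of the bin in its probe order and then by $\pi_k$. The value $h_k(\bm v)$ is an injective encoding of the first cell of $\sigma(\bm v)$ in this ranking. Let the \emph{sample} $X_k$ be the first cell of $U=\sigma(\bm v\cup\bm w)$. The two vectors have the same first cell exactly when $X_k$ belongs to both, so
\begin{equation}\label{eqn:collision}
C_k=\mathbbm 1\{X_k\in\sigma(\bm v\cap\bm w)\}.
\end{equation}
We write $b_k$ for the bin of $X_k$ and $S_b=\{x:(b,x)\in U\}$ for the occupied positions of bin $b$. The bin is \emph{empty} if $S_b=\emptyset$. If $f=1$, then $\bm v=\bm w$ and $\hat J=1$. We therefore assume $f\geq2$ and put $\tilde J=\frac{a-1}{f-1}$.

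\subsection{Theoretical Analysis}

The first lemma reduces the variance to the probability of a repeated sample.

\begin{lemma}\label{lemma:repeat}
In both schemes, $\mathbb E[\hat J]=J$ and
\[
Var[\hat J]=\frac1{K^2}\Big(KJ+K(K-1)J\tilde J+J(1-\tilde J)\sum_{i\neq j}P[X_i=X_j]\Big)-J^2.
\]
\end{lemma}
\begin{proof}
Condition on $U$, the probe orders and all the $\pi_k$. This fixes the samples, while $\sigma(\bm v\cap\bm w)$ is still a uniform $a$-subset of $U$. It contains a given cell of $U$ with probability $J$, and two given distinct cells with probability $J\tilde J$. By~\eqref{eqn:collision}, $\mathbb E[C_k]=J$ and $\mathbb E[C_iC_j]=J\tilde J+J(1-\tilde J)P[X_i=X_j]$. Now sum over $i$ and $j$.
\end{proof}

The second lemma shows that shifting makes repeats less likely.

\begin{lemma}\label{lemma:shift}
Fix a non-empty $S\subseteq\mathbb Z_d$. For a uniform bijection $\pi:\mathbb Z_d\to[d]$, let $x_k$ minimize $\pi(x-k)$ over $x\in S$. If $i\not\equiv j\pmod d$, then
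\[
P[x_i=x_j]=\frac{1-J(S-i,S-j)}{|S|}.
\]
\end{lemma}
\begin{proof}
Condition on the minimizer $z$ of $\pi$ over $(S-i)\cup(S-j)$, which is uniform on this union. With probability $J(S-i,S-j)$ it lies in both sets, and then $x_i=z+i\neq z+j=x_j$. Otherwise it lies in just one, say $S-i$. Then $x_i=z+i$ is fixed, while the order that $\pi$ induces on $S-j$ is still uniform. So $x_j$ is uniform on $S$, and equals $x_i$ with probability $1/|S|$.
\end{proof}

The following notation is needed only for the exact variance. Let $m=K-N_{emp}$ be the number of non-empty bins. Let $H(k,n|d)$ be the number of ways to choose $n$ cells from $k$ given bins so that each bin is used, that is, the coefficient of $z^n$ in $((1+z)^d-1)^k$. For $1\leq f'\leq\min\{d,f\}$ and $0\leq a'\leq f'$, define as in \citet{COPH}
\[
p(f'|m)=\frac{\binom d{f'}H(m-1,f-f'|d)}{H(m,f|d)},\qquad
p(a',f'|m)=p(f'|m)\frac{\binom a{a'}\binom{f-a}{f'-a'}}{\binom f{f'}}.
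\]
Finally, with $S$ a uniform $f'$-subset of $\mathbb Z_d$, put
\begin{equation}\label{eqn:q}
\rho_\delta(f')=\mathbb E[J(S,S+\delta)],\qquad
q(f')=\frac1{K(K-1)}\sum_{i\neq j}\frac{1-\rho_{i-j}(f')}{f'}.
\end{equation}
Section~\ref{sec:rho} evaluates $\rho_\delta$ explicitly.

\begin{theorem}\label{theo:main}
Assume $K\geq2$ and $K^2\leq D$.

\smallskip\noindent
(i) If $0<J<1$ and $f\leq\frac{K-1}KD$, then $Var[\hat J_{COPH}]<Var[\hat J_{ReD}]$.

\smallskip\noindent
(ii) For all $a$ and all $f\geq 2$,
\[
Var[\hat J_{COPH}]=\frac1{K^2}\mathbb E\Big[KJ+N_{emp}(2K-N_{emp}-1)E_1+(K-N_{emp})(K-N_{emp}-1)J\tilde J\Big]-J^2,
\]
where
\begin{align}
E_1&=\frac1m\sum_{a',f'}\tilde{\mathcal E}(a',f',d)\,p(a',f'|m)+\frac{m-1}mJ\tilde J,\label{eqn:E1}\\
\tilde{\mathcal E}(a',f',d)&=q(f')\,\frac{a'}{f'}+\big(1-q(f')\big)\frac{a'(a'-1)}{f'(f'-1)}.\label{eqn:E}
\end{align}
For $f'=1$ we have $q(1)=1$, and the last term of~\eqref{eqn:E} is omitted.
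\end{theorem}

\begin{remark}\label{remark:changes}
This is Theorem~3.2 of \citet{COPH} with three necessary changes. First, the factor $1/K^2$ and the term $-J^2$ appear in their proof but are missing from their statement. Second, strictness requires $0<J<1$, since otherwise both variances are zero. Third, their multiple sum for $\tilde{\mathcal E}$ equals~\eqref{eqn:E} with every $\rho_{i-j}$ replaced by $\rho_1$ (Proposition~\ref{prop:published}). This replacement is valid when $1,\dots,K-1$ are coprime to $d$, but not in general.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(i) Let $i\neq j$ be in $[K]$. Since $K\leq d$, we have $i\not\equiv j\pmod d$. Condition on $U$ and the probe orders, which determine $b_i$ and $b_j$. If $b_i\neq b_j$, then $X_i\neq X_j$ in both schemes. If $b_i=b_j$, then $X_i=X_j$ has probability $1/|S_{b_i}|$ under ReDen, where the two samples are independent and uniform in that bin. Under C-OPH the probability is given by Lemma~\ref{lemma:shift}. Hence Lemma~\ref{lemma:repeat} yields
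\begin{equation}\label{eqn:gap}
Var[\hat J_{ReD}]-Var[\hat J_{COPH}]
=\frac{J(1-\tilde J)}{K^2}\sum_{i\neq j}\mathbb E\left[\mathbbm 1\{b_i=b_j\}\frac{J(S_{b_i}-i,S_{b_i}-j)}{|S_{b_i}|}\right].
\end{equation}
Every term is non-negative, and $J(1-\tilde J)>0$ because $0<a<f$. Since $2\leq f\leq D-d$, there is a positive probability that bin $2$ is empty, $\{0,1\}\subseteq S_1$, and the second probe order begins with $2,1$. On this event $b_1=b_2=1$, and $S_1-1$ meets $S_1-2$. So the term $(i,j)=(1,2)$ is positive.

\smallskip
(ii) Condition on the set $B$ of non-empty bins. Then $U$ is uniform over $H(m,f|d)$ possibilities and is independent of the probe orders, which now determine $b_i$ and $b_j$. A given non-empty $f'$-set occurs as the content of a given bin of $B$ in $H(m-1,f-f'|d)$ of these possibilities. Thus, by Lemma~\ref{lemma:shift},
\[
P[X_i=X_j\,|\,B]=P[b_i=b_j\,|\,B]\sum_{f'}p(f'|m)\frac{1-\rho_{i-j}(f')}{f'}.
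\]
The first factor is $0$ if $i,j\in B$. Otherwise it is $1/m$, because the hash of an empty bin reads a uniform bin of $B$, independently of the other hash. Given $m$, the set $B$ is a uniform $m$-subset of $[K]$, so the second case has probability $1-\frac{m(m-1)}{K(K-1)}$. Therefore
\begin{equation}\label{eqn:repeats}
\sum_{i\neq j}P[X_i=X_j\,|\,m]=\frac{K(K-1)-m(m-1)}m\sum_{f'}p(f'|m)q(f').
\end{equation}
Under the hypergeometric weights in $p(a',f'|m)$, the two fractions in~\eqref{eqn:E} have means $J$ and $J\tilde J$. So~\eqref{eqn:E1} says that
\begin{equation}\label{eqn:E1short}
E_1=J\tilde J+\frac{J(1-\tilde J)}m\sum_{f'}p(f'|m)q(f').
\end{equation}
Since $K(K-1)-m(m-1)=N_{emp}(2K-N_{emp}-1)$, substituting~\eqref{eqn:repeats} into Lemma~\ref{lemma:repeat} gives the stated formula.
\end{proof}

The bound on $f$ in part (i) is sharp: if $f>D-d$, no bin is empty and~\eqref{eqn:gap} vanishes. The derivation of~\eqref{eqn:gap} uses neither the law of the probe orders nor the fact that there are as many hashes as bins. With $M^2$ in place of $K^2$, it holds for any $M\leq d$ hashes and any probe orders independent of $\sigma$ and the $\pi_k$. C-OPH is therefore never worse than ReDen under any such bin selection rule. With a single bin and $2\leq M\leq D$, the same identity gives the strict advantage of C-MinHash over MinHash for $0<J<1$.

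\section{Practical Evaluation of the Variance}

The proof of Theorem~\ref{theo:main} is complete. This section makes its formula explicit and compares it with the published one.

\subsection{How is the formula evaluated?}\label{sec:rho}

By the definition of $H$, there are exactly $m$ non-empty bins with probability $\binom KmH(m,f|d)/\binom Df$. It remains to find $\rho_\delta$. An $f'$-set $S$ with $c=|S\cap(S+\delta)|$ has $J(S,S+\delta)=c/(2f'-c)$. The map $x\mapsto x+\delta$ splits $\mathbb Z_d$ into $\gamma=\gcd(\delta,d)$ cycles of length $d/\gamma$. Along each cycle, give weight $z$ to every element of $S$ and weight $y$ to every step from $S$ to $S$. Summing over the subsets of a cycle gives the trace of a power of a $2\times2$ matrix. Hence, with $[\,\cdot\,]$ denoting coefficient extraction,
\[
\rho_\delta(f')=\binom d{f'}^{-1}\sum_{c=0}^{f'}\frac c{2f'-c}\,[z^{f'}y^c]
\left(\operatorname{tr}\begin{pmatrix}1&z\\1&zy\end{pmatrix}^{d/\gamma}\right)^{\gamma}.
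\]
In particular, $\rho_\delta=\rho_1$ whenever $\delta$ is coprime to $d$.

\subsection{From the Published Sum to the Two-Term Formula}\label{sec:published}

For $1\leq a'<f'<d$, the expression that \citet{COPH} give for $\tilde{\mathcal E}$ is
\begin{equation}\label{eqn:published}
\sum_{l_0,l_2,g_0,g_1\geq0}\frac{l_0+(g_0+l_2)a'/f'}{f'+g_0+g_1}
\sum_{s}\frac{\binom{d-f'}s\binom{f'-a'-1}{t-1}}{\binom{d-a'-1}{d-f'-1}}\cdot
\frac{\binom s{n_1}\binom t{n_2}\binom t{n_3}\binom{f'-a'-t}{n_4}\binom{a'-1}{a'-l_1-l_2}}{\binom{d-1}{a'}}.
\end{equation}
Here $\max\{0,d-2f'+a'\}\leq s\leq d-f'-1$, binomial coefficients out of range are zero, and
\[
t=d-f'-s,\quad l_1=a'-l_0-l_2,\quad n_2=t-g_1,\quad n_1=g_0-n_2,\quad n_3=l_2-n_1,\quad n_4=l_1-n_2.
\]
We have corrected misprints (two missing primes, the undefined lower limit of $s$, and two interchanged feasibility constraints) by reference to Theorem~3.1 of \citet{CMH}, where the sum originates. The constraints are omitted because infeasible tuples contribute zero. When $a'=f'$ or $f'=d$ the range of $s$ is empty, and~\eqref{eqn:E} supplies the correct values, which do not depend on the shifts.

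\begin{proposition}\label{prop:published}
The sum~\eqref{eqn:published} equals the right side of~\eqref{eqn:E} with $q(f')$ replaced by $(1-\rho_1(f'))/f'$. In particular, it equals $\tilde{\mathcal E}(a',f',d)$ when $1,\dots,K-1$ are coprime to $d$.
\end{proposition}
\begin{proof}
We first read the sum as an expectation, following \citet{CMH}. Arrange $a'$ symbols $\mathsf O$, $f'-a'$ symbols $\mathsf X$ and $d-f'$ symbols $\mathsf N$ uniformly on $\mathbb Z_d$. Let $l_0,l_1,l_2,g_0,g_1$ count the consecutive pairs $\mathsf{OO},\mathsf{OX},\mathsf{ON},\mathsf{NO},\mathsf{NX}$. Treating the symbols as distinguishable, build the circle from the $\mathsf N$'s by inserting first the $\mathsf X$'s and then the $\mathsf O$'s. When $n$ symbols enter $k$ gaps, the $\binom{n+k-1}n$ vectors of gap counts are equally likely, and $\binom{n-1}{e-1}$ of them occupy exactly a prescribed set of $e$ gaps.

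The first fraction in the inner sum is thus the probability that the $\mathsf X$'s occupy $t$ gaps. The circle then has $s$, $t$, $t$, $f'-a'-t$ gaps of types $\mathsf{NN},\mathsf{NX},\mathsf{XN},\mathsf{XX}$. The second fraction is the probability that the $\mathsf O$'s occupy $n_1,n_2,n_3,n_4$ of these, which gives $g_0=n_1+n_2$, $g_1=t-n_2$, $l_2=n_1+n_3$ and $l_1=n_2+n_4$. So the inner sum is the law of $(l_0,l_2,g_0,g_1)$, and~\eqref{eqn:published} is the mean of its leading fraction.

Put $\alpha=a'/f'$ and $\beta=\frac{a'(a'-1)}{f'(f'-1)}$. Condition on the set $S$ of positions not labeled $\mathsf N$, and let $u$ be its number of runs around the circle. Then $g_0+g_1=u$ and $J(S,S+1)=\frac{f'-u}{f'+u}$, while $l_0$ has mean $(f'-u)\beta$ and $g_0+l_2$ has mean $2u\alpha$. Hence~\eqref{eqn:published} equals
\[
\mathbb E\left[\frac{(f'-u)\beta+2u\alpha^2}{f'+u}\right]
=\beta+\big(1-\rho_1(f')\big)(\alpha^2-\beta)
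=\beta+\frac{1-\rho_1(f')}{f'}(\alpha-\beta).\qedhere
\]
\end{proof}

Without coprimality the published formula can fail. Take $D=12$, $K=3$, $f=2$ and $a=1$, which satisfy its hypotheses. The $2$-subsets of $\mathbb Z_4$ are four adjacent pairs and two opposite pairs, so $\rho_1(2)=\frac46\cdot\frac13=\frac29$ and $\rho_2(2)=\frac26\cdot1=\frac13$. Thus $q(2)=\frac{10}{27}$, whereas~\eqref{eqn:published} corresponds to $\frac7{18}$. We have $m=1$ with probability $\frac3{11}$ and $m=2$ otherwise, so Theorem~\ref{theo:main} and~\eqref{eqn:E1short} give
\[
Var[\hat J_{COPH}]=\frac19\left(\frac32+\frac3{11}\cdot6\cdot\frac{q(2)}2+\frac8{11}\cdot4\cdot\frac14\right)-\frac14
=\frac{q(2)}{11}-\frac1{396}=\frac{37}{1188}.
\]
The published sum would give $\frac{39}{1188}$. ReDen, for which $q(2)$ is replaced by $\frac12$, has variance $\frac{51}{1188}$.

\section{Conclusion}

C-OPH is more accurate than ReDen because it samples the same element less often. When two shifted hashes read one bin, either they attain their minima at the same entry of $\pi$, which forces their samples apart, or they repeat with the same probability as independent hashes. This observation, with the symmetry of the bin split, proves the strict variance reduction, gives the gap in the form~\eqref{eqn:gap}, and yields the exact variance whenever $K^2\leq D$.

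\end{document}
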